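\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{hyperref}
\usepackage{times}

\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LW}{\mathcal{L}(W)}
\newcommand{\KF}{\mathbf{K4^W}}
\newcommand{\KDF}{\mathbf{KD4^W}}
\newcommand{\Log}{\mathrm{Log}}
\newcommand{\Ob}{\mathrm{Ob}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\rf}{\mathrm{rf}}
\newcommand{\br}{\mathrm{br}}
\renewcommand{\phi}{\varphi}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\title{Complete Extensions of the Transitive Logics of\\ False Belief and Radical Ignorance}
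\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan proved that the logics of false belief $\KF$ and $\KDF$ are strongly complete for transitive frames and for serial transitive frames, respectively. We extend these theorems to continuum many logics, and classify the complete and the strongly complete extensions of $\KDF$. First, we give an explicit family of axioms, any set of which yields a strongly complete extension of $\KF$ and of $\KDF$. Every consistent strongly complete extension of $\KDF$ arises in this way. Second, an extension of $\KDF$ is complete iff it has the finite model property, iff it is the false belief fragment of a normal extension of $\mathbf{K4}$, iff it is closed under a certain rule schema. With this rule, arbitrary axioms can be added to $\KDF$ without loss of weak completeness. Third, the complete extensions of $\KDF$ form a lattice isomorphic to that of the superintuitionistic logics with disjunction-free axioms. In general the rule cannot be replaced by axioms in finitely many variables, and some complete extension of $\KF$ lacks the finite model property. The results transfer to radical ignorance.
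\end{abstract}

\section{Introduction}

This paper asks which extensions of the transitive logic of false belief are complete, and how the complete ones can be axiomatized.

The logic of false belief was introduced by Steinsvold~\cite{Steinsvold}. Its only modality is $W$, where $W\phi$ says that $\phi$ is believed and false. It has since been studied in neighbourhood semantics~\cite{GV,FanN}, on an intuitionistic base~\cite{Witczak}, and in connection with factive ignorance~\cite{GKPV}. Steinsvold left the axiomatization of the transitive logic open. Fan~\cite{Fan} solved this problem by proving a system $\KF$ sound and strongly complete for transitive frames, and obtained the same result for a system $\KDF$ and serial transitive frames.

Two obstacles arise in passing from these systems to their extensions. One is that the belief operator $\Box$ can be recovered from $W$ only at states where the agent has a false belief. So the sets used in the usual completeness proofs above $\mathbf{K4}$ need not be definable. The other is that completeness can fail: we give a single axiom in two variables whose addition to $\KDF$ produces an incomplete logic.

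We obtain the following results.
\begin{enumerate}
\item We define axioms $\gamma^N_G$, indexed by natural numbers $N$ and certain finite frames $G$. Adding any set of them to $\KF$ or $\KDF$ gives a logic that is strongly complete for an elementary class of frames (Thm.~\ref{thm.strong}). The two theorems of Fan are the case of the empty set. Conversely, every consistent strongly complete extension of $\KDF$ has such an axiomatization (Thm.~\ref{thm.classification}), and there are continuum many of them.
\item For extensions of $\KDF$, four properties coincide: completeness, the finite model property, being the $W$-fragment of a normal extension of $\mathbf{K4}$, and closure under a rule schema RC (Thm.~\ref{thm.equivalence}). Hence, for \emph{every} set $\Gamma$ of axioms, $\KDF+\Gamma$ together with RC is sound and weakly complete for the serial transitive frames validating $\Gamma$, and it is decidable if $\Gamma$ is finite (Thm.~\ref{thm.uniform}). In both theorems seriality can be weakened to the assumption that some finite strict linear order is not a frame of the logic.
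\item The lattice of complete extensions of $\KDF$ is isomorphic to the lattice of superintuitionistic logics axiomatizable by disjunction-free formulas (Thm.~\ref{thm.lattice}).
\item Some extension of $\KDF$ is axiomatized by two axioms with RC, but by no set of axioms in boundedly many variables without RC (Thm.~\ref{thm.nfa}). Also, some complete extension of $\KF$ lacks the finite model property (Prop.~\ref{prop.nofmp}), so the assumption in item 2 cannot be dropped.
\end{enumerate}
Through the translations of~\cite{Fan}, the same results hold for the operator of radical ignorance.

Outside the logic of false belief, the closest work is that of Fine~\cite{Fine} on subframe logics and of Zakharyaschev~\cite{Zakh} on cofinal subframe logics. They proved the finite model property for those families, and showed that elementarity, canonicity and strong completeness coincide within them. We borrow from this tradition the use of formulas describing finite frames, which goes back to Jankov, and the selection of maximal points; see~\cite{CZ}. The difference is that we assume no closure under subframes. For example, the $W$-fragment of every normal extension of $\mathbf{KD4}$ has the finite model property, even if that extension is Kripke incomplete. General methods for modalities defined from $\Box$ have recently been developed by Ding and Yang~\cite{DY} and by Yago~\cite{Yago}. These give strategies for proving particular systems complete. We know of no earlier classification of the complete extensions of $\KDF$.

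The paper proceeds as follows. Sec.~\ref{sec.syntax} recalls the language and the basic systems, and Sec.~\ref{sec.reductions} introduces reductions and the formulas that describe them. Sec.~\ref{sec.axiomatizations} proves the completeness and classification theorems, and Sec.~\ref{sec.limits} gives the counterexamples. Sec.~\ref{sec.ri} treats radical ignorance, and Sec.~\ref{sec.conclusion} lists some open questions.

\section{False Belief}

\subsection{Syntax and Semantics}\label{sec.syntax}

Fix a countably infinite set of propositional variables.

\begin{definition}
The language $\LW$ is given by
\[\phi::=p\mid\bot\mid\neg\phi\mid(\phi\land\phi)\mid W\phi.\]
In a Kripke model $\M=\lr{S,R,V}$, with $R(s)=\{t\mid sRt\}$, the Boolean clauses are as usual, and
\[\M,s\vDash W\phi\quad\text{iff}\quad\M,s\nvDash\phi\text{ and }\M,t\vDash\phi\text{ for all }t\in R(s).\]
\end{definition}

We regard $\LW$ as a fragment of the ordinary modal language, reading $W\phi$ as $\Box\phi\land\neg\phi$. We say that $s$ \emph{sees} $t$ if $sRt$, and write $R$ for the relation of any frame under discussion. Thus $W\neg\phi$ is true exactly at the $\phi$-states that see no $\phi$-state, and no $W\phi$ is true at a reflexive state. A \emph{path} is a sequence of states, possibly with repetitions, in which each term sees the next. In a transitive frame $\F$, we write $\F_w$ for the subframe on $S_w=\{w\}\cup R(w)$.

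Let $H$ be a finite set of formulas. A state is \emph{$H$-marked} if it satisfies $W\eta$ for some $\eta\in H$. Put
\[\Box_H\phi=\bigwedge_{\eta\in H}\bigl(W\eta\to W(\phi\land\eta)\bigr),\qquad \Diamond_H\phi=\neg\Box_H\neg\phi.\]
We write $\Box_\eta$ and $\Diamond_\eta$ when $H=\{\eta\}$. The first item below restates the Almost Definability Schema of~\cite{Fan}.

\begin{fact}\label{fact.marked}
(1) $s\vDash\Diamond_H\phi$ iff $s$ is $H$-marked and sees a $\phi$-state.
(2) In a transitive model, a path has at most $|H|$ terms that are $H$-marked.
\end{fact}

\begin{proof}
Suppose $s\vDash W\eta$. Then $s\vDash W(\phi\land\eta)$ iff $\phi$ is true throughout $R(s)$, which gives (1). Moreover, all states in $R(s)$ satisfy $\eta$ and hence falsify $W\eta$, which gives (2).
\end{proof}

\begin{definition}
A \emph{logic} is a subset of $\LW$ that is closed under uniform substitution and modus ponens, and has the following axioms and rule:
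\[
\begin{array}{ll}
\text{A0}&\text{all instances of propositional tautologies}\\
\text{A1}&W\phi\to\neg\phi\\
\text{A2}&W\phi\land W\psi\to W(\phi\land\psi)\\
\text{A4}&W\psi\land W(\phi\land\psi)\to W((W\chi\to W(\phi\land\chi))\land\psi)\\
\text{R1}&\text{from }\phi\to\psi\text{ infer }W\phi\land\neg\psi\to W\psi.
\end{array}
\]
The least logic is $\KF$. The least logic containing $\Lambda\cup\Gamma$ is $\Lambda+\Gamma$, and $\KDF=\KF+\neg W\bot$.
\end{definition}

Let $\Log(K)$ be the set of $\LW$-formulas valid on a class $K$ of frames. It is a logic if the frames are transitive~\cite[Sec.~2.3.4]{Fan}. A logic $\Lambda$ is \emph{complete} if $\Lambda=\Log(K)$ for some $K$, and has the \emph{finite model property} if $K$ can be taken to consist of finite frames. It is \emph{strongly complete} if every $\Lambda$-consistent set is satisfiable on a frame validating $\Lambda$. A class of frames is \emph{elementary} if it is defined by a set of first-order sentences.

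A frame is \emph{trim} if it is finite and transitive, and each of its reflexive states sees only itself.

\begin{remark}\label{rem.trim}
Let a frame validate A4, and let $xRyRz$ with $x,y$ irreflexive. Make $\psi$ false exactly at $x$, $\chi$ false exactly at $y$, and $\phi$ true exactly on $R(x)$. Then A4 at $x$ gives $xRz$. So the frame becomes transitive if we erase all arrows from reflexive states to other states. This erasure changes no truth value in $\LW$. Hence in the above definitions it suffices to use transitive frames, and for the finite model property it suffices to use trim frames. From now on all frames are transitive, unless we say otherwise.
\end{remark}

The \emph{canonical model} of a consistent logic $\Lambda$ has the maximal $\Lambda$-consistent sets as states, with the usual valuation. If $s$ contains no formula $W\phi$, then $R(s)=\{s\}$. Otherwise
\[R(s)=\{t\mid \phi\in t\text{ whenever }W\phi\in s\}.\]
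This relation comes from~\cite{Steinsvold}, and by A2 it coincides with that of~\cite{Fan}. We recall the arguments of those papers.

\begin{lemma}\label{lem.canonical}
In the canonical model, $s\vDash\phi$ iff $\phi\in s$, and $R$ is transitive.
\end{lemma}

\begin{proof}
Consider the induction step for $W\phi$. If $W\phi\in s$, then $\phi\notin s$ by A1, and $\phi$ belongs to every member of $R(s)$. Suppose $W\phi\notin s$. If $\phi\in s$, or if $s$ contains no formula $W\psi$, then $s\nvDash W\phi$. Otherwise $\{\psi\mid W\psi\in s\}\cup\{\neg\phi\}$ is consistent, for if not, A2 gives $W\psi\in s$ with $\psi\to\phi\in\Lambda$, and R1 gives $W\phi\in s$. So $s$ sees a $\neg\phi$-state.

Let $sRtRu$. We may assume that $s$ contains some formula of the form $W\psi$ and that $t$ contains some $W\chi$, since otherwise $s=t$ or $t=u$. For any $W\psi\in s$, A2 and A4 give $W\chi\to W(\psi\land\chi)\in t$. Hence $\psi\in u$, and so $sRu$.
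\end{proof}

A set of states of a model is \emph{definable} if it is the truth set of an $\LW$-formula. A map into a finite set is definable if its fibres are. In a canonical model the definable sets are the clopen sets of the compact Hausdorff Stone topology. Each irreflexive state $s$ of that model contains some $W\eta$, and $R(s)$ is closed.

\subsection{Reductions and Frame Definability}\label{sec.reductions}

The following maps play the role of bounded morphisms for $\LW$.

\begin{definition}
A \emph{reduction} of $\F$ onto a trim frame $G$ is a surjection $f$ such that, for every state $s$ of $\F$,
\begin{itemize}
\item if $f(s)$ is irreflexive, then $f[R(s)]=R(f(s))$;
\item if $f(s)$ is reflexive, then $s$ sees some $t$ with $f(t)=f(s)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem.reduction}
If $\F$ reduces onto $G$, then $\Log(\F)\subseteq\Log(G)$. If a generated submodel of the canonical model of $\Lambda$ has a definable reduction onto $G$, then $G\vDash\Lambda$.
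\end{lemma}

\begin{proof}
Pull a valuation on $G$ back along the reduction $f$. By induction, $s\vDash\phi$ iff $f(s)\vDash\phi$. The step for $W\phi$ is immediate if $f(s)$ is irreflexive. If $f(s)$ is reflexive, then $W\phi$ is false at $f(s)$, and also at $s$, which sees a state agreeing with it on $\phi$. This proves the first claim. If $f$ is definable, then so are the pulled-back values of the variables. So any formula refuted on $G$ has a substitution instance that is false somewhere in the canonical model, and it is not in $\Lambda$.
\end{proof}

The \emph{depth} of a state is the supremum of the numbers of terms of paths starting at it. Put
\[\delta_0=\bot,\qquad\delta_{n+1}=\delta_n\lor W\delta_n,\qquad \AD_n=\neg W\delta_n.\]
Then $\delta_n$ says that the depth is at most $n$, and $W\delta_n$ says that it is exactly $n+1$. A logic is \emph{almost serial} if it contains some $\AD_n$. As $\AD_0$ is $\neg W\bot$, all extensions of $\KDF$ are almost serial.

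\begin{proposition}\label{prop.almost}
A logic is almost serial iff some finite strict linear order does not validate it.
\end{proposition}

\begin{proof}
The strict linear order with $n+1$ elements refutes $\AD_n$. If $\AD_n\notin\Lambda$, then some canonical state $w$ has depth $n+1$. The depth function is a definable reduction of $S_w$ onto that order, which therefore validates $\Lambda$.
\end{proof}

For strong completeness we need finite approximations of reductions.

\begin{definition}
A \emph{pattern} is a trim frame $G$ with an irreflexive state $g_0$, the \emph{root}, that sees all other states. Let $N\in\mathbb N$. An \emph{$N$-map} from $\F$ to $G$ at $w$ is a function $f:S_w\to G$ with $f(w)=g_0$ such that, whenever $g=f(s)$ is irreflexive,
\begin{itemize}
\item[(M1)] $f[R(s)]\subseteq R(g)$;
\item[(M2)] every irreflexive $h\in R(g)$ belongs to $f[R(s)]$;
\item[(M3)] for every reflexive $r\in R(g)$, the set $R(s)\cap f^{-1}(r)$ contains a path with $N$ terms.
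\end{itemize}
For $N=0$, (M3) is vacuous.
\end{definition}

By (M1), a state with an irreflexive value is irreflexive. A reduction of $\F_w$ onto $G$ that sends $w$ to $g_0$ is an $N$-map for every $N$.

Put $\phi^{[1]}=\phi$ and $\phi^{[j+1]}=\phi^{[j]}\land\neg W\neg\phi^{[j]}$. By induction, $\phi^{[j]}$ is true at $t$ iff $t$ starts a path with $j$ terms, all satisfying $\phi$. Take a variable $p_g$ for each $g\in G$, and let $\pi_g=\bigvee_{h\in R(g)}p_h$. Let $\Delta^N_G$ be the conjunction of the formula saying that exactly one $p_g$ is true and, for all irreflexive $g$, the formulas
\[
p_g\to W\pi_g\ \land\bigwedge_{\substack{h\in R(g)\\ h\text{ irreflexive}}}\Diamond_{\pi_g}p_h\ \land\bigwedge_{\substack{r\in R(g)\\ r\text{ reflexive}}}\Diamond_{\pi_g}p_r^{[N]}.
\]
The last conjunction is omitted if $N=0$. Write $[G]\theta$ for $p_{g_0}\land\theta\land W(\neg p_{g_0}\land\theta)$. At $w$, this says that $p_{g_0}$ is true at $w$ and false on $R(w)$, and that $\theta$ is true throughout $S_w$. Finally, put
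\[
\gamma^N_G=\neg[G]\Delta^N_G,\qquad
\gamma_G=\neg[G]\Bigl(\Delta^1_G\land\bigwedge_{r\text{ reflexive}}\neg W\neg p_r\Bigr).
\]

\begin{lemma}\label{lem.formulas}
Let $G$ be a pattern.
\begin{itemize}
\item[(1)] $\gamma^N_G$ is false at $w$ iff the truth sets of the $p_g$ in $S_w$ are the fibres of an $N$-map to $G$ at $w$.
\item[(2)] $\F$ refutes $\gamma_G$ iff some $\F_w$ reduces onto $G$. In that case $w$ and the reduction can be chosen so that $w$ is sent to $g_0$.
\end{itemize}
\end{lemma}

\begin{proof}
By Fact~\ref{fact.marked}(1), the three parts of the consequent displayed above express (M1), (M2) and (M3). This gives (1). For $N=1$ they say together that $f[R(s)]=R(g)$, and the additional conjuncts in $\gamma_G$ express the second clause in the definition of a reduction. Finally, if $f$ is a reduction onto $G$ and $f(t)=g_0$, then its restriction to $S_t$ is still a reduction onto $G$.
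\end{proof}

In a serial pattern every state sees a reflexive state. For such patterns, the existence of an $N$-map has a finite certificate.

\begin{definition}\label{def.certificate}
Let $Z\subseteq S_w$ be finite with $w\in Z$, and let $e$ be an $N$-map at $w$ from the subframe on $Z$ to $G$. Let $X$ be the set of members of $Z$ with irreflexive values. A reflexive $r\in G$ is \emph{permitted} at a state $z$ of $\F$ if $e(x)Rr$ for every $x\in X$ that sees $z$. We call $(Z,e)$ a \emph{certificate} if some reflexive state is permitted at each state of $\F$.
\end{definition}

\begin{proposition}\label{prop.certificate}
Let $G$ be a serial pattern. A frame refutes $\gamma^N_G$ iff it has a certificate. Moreover, on transitive frames the validity of $\gamma^N_G$ is equivalent to a first-order sentence.
\end{proposition}

\begin{proof}
Let $f$ be an $N$-map at $w$. Start with $w$, and for each chosen state with an irreflexive value choose the witnesses required by (M2) and (M3). The irreflexive values ascend strictly in $G$, so the process stops. It gives a set $Z$ whose size is bounded in terms of $|G|$ and $N$. Let $e$ be the restriction of $f$ to $Z$. If $z\in R(w)$, then any reflexive $r\in R(f(z))$ is permitted at $z$, by (M1) and transitivity. If $z\notin R(w)$, then no member of $Z$ sees $z$, and every reflexive $r$ is permitted. So $(Z,e)$ is a certificate.

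Conversely, a certificate extends to an $N$-map by giving each $z\in S_w\setminus Z$ a value permitted at $z$. The existence of a certificate of bounded size is a first-order condition.
\end{proof}

\subsection{Axiomatizations}\label{sec.axiomatizations}

\subsubsection{Strongly Complete Transitive Logics}

The next lemma replaces an arbitrary $N$-map on a canonical frame by a definable one.

\begin{lemma}\label{lem.canonicity}
Let $G$ be a serial pattern and $\Lambda$ a consistent logic. If $\gamma^N_G\in\Lambda$, then the canonical frame of $\Lambda$ validates $\gamma^N_G$.
\end{lemma}

\begin{proof}
Suppose not, and take a certificate $(Z,e)$ at a state $w$. Let $X$ be as in Def.~\ref{def.certificate} and let $Y=Z\setminus X$. Each $x\in X$ is irreflexive, so $R(x)$ is closed and we can fix a formula $W\eta_x\in x$.

We first find a definable map $c$ from the canonical model to the reflexive states of $G$, such that $c(z)$ is permitted at $z$ for all $z$, and $c$ agrees with $e$ on $Y$. For each $z$ choose $r_z$ permitted at $z$. For $y\in Y$ take $r_y=e(y)$, which is permitted by (M1). Choose a clopen $O_z\ni z$ that is disjoint from $Y\setminus\{z\}$, and from $R(x)$ for every $x\in X$ not seeing $z$. Then $r_z$ is permitted throughout $O_z$. List a finite subcover, and let $c(t)=r_z$ for the first $O_z$ in the list that contains $t$. As $y\in Y$ lies only in $O_y$, we have $c(y)=e(y)$.

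Next choose pairwise disjoint clopen sets $U_x\ni x$ for $x\in X$, all disjoint from $Y$, such that $U_y\cap R(x)=\emptyset$ whenever $x,y\in X$ and $y\notin R(x)$. Let $U$ be their union. As $R$ is a strict partial order on the finite set $X$, we can define sets $K_x$ by recursion from the top. Let $K_x$ consist of the $s\in U_x$ such that $W\eta_x\in s$ and
\begin{itemize}
\item[(a)] $c[R(s)]\subseteq R(e(x))$, and $R(s)\cap U_y=\emptyset$ for all $y\in X\setminus R(x)$;
\item[(b)] $R(s)$ meets $K_y$ for all $y\in X\cap R(x)$;
\item[(c)] for every reflexive $r\in R(e(x))$, the set $(R(s)\cap c^{-1}(r))\setminus U$ contains a path with $N$ terms.
\end{itemize}
By induction, each $K_x$ is definable, using $\Diamond_{\eta_x}$ and the operation $\phi\mapsto\phi^{[N]}$. Also $x\in K_x$. Indeed, (a) holds by the choice of $c$ and the $U_y$, (b) by induction, and (c) by (M3) for $e$, whose paths lie in $Y$.

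For $s\in S_w$, put $f(s)=e(x)$ if $s\in K_x$, and $f(s)=c(s)$ if $s$ lies in no $K_x$. Then $f(w)=g_0$. Let $s\in K_x$ and $sRt$. If $t\in K_y$, then $xRy$ by (a), so $e(x)Re(y)$. If $t$ lies in no $K_y$, then $e(x)Rc(t)$ by (a). Thus (M1) holds, and (M2) and (M3) follow from (b) and (c). So $f$ is a definable $N$-map. By Lemma~\ref{lem.formulas}, a substitution instance of $\gamma^N_G$ is false at $w$, contrary to $\gamma^N_G\in\Lambda$.
\end{proof}

A \emph{pattern axiom} is a formula $\gamma^N_G$ with $G$ a serial pattern and $N\in\mathbb N$.

\begin{theorem}\label{thm.strong}
Let $\Gamma$ be any set of pattern axioms, and let $K$ be the class of transitive frames that have no $N$-map to $G$ for any $\gamma^N_G\in\Gamma$. Then $K$ is elementary, and $\KF+\Gamma$ is sound and strongly complete with respect to $K$. Likewise, $\KDF+\Gamma$ is sound and strongly complete with respect to the serial frames in $K$.
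\end{theorem}

\begin{proof}
Soundness follows from Lemma~\ref{lem.formulas}, and elementarity from Prop.~\ref{prop.certificate}. If the logic is consistent, then its canonical frame lies in $K$ by Lemmas~\ref{lem.canonical} and~\ref{lem.canonicity}, and every consistent set is satisfied in the canonical model. If $\neg W\bot$ is true throughout that model, then the frame is serial.
\end{proof}

As an example, we axiomatize the $W$-fragment of $\mathbf{K4.3}$. A frame is \emph{weakly connected} if, of any two distinct successors of a state, one sees the other. Let $G$ be the pattern with states $g_0,a,b,r$ in which $a$, $b$ and $r$ see exactly $r$.

\begin{proposition}
For this $G$, the logic $\KF+\gamma^0_G$ is sound and strongly complete with respect to the transitive weakly connected frames.
\end{proposition}

\begin{proof}
There is a $0$-map to $G$ at $w$ iff $w$ is irreflexive and sees two distinct irreflexive states, neither of which sees the other. This gives soundness. By Thm.~\ref{thm.strong}, a consistent set is satisfied at a state $w$ of a frame with no such map. If $w$ is reflexive, restrict the model to $\{w\}$. Otherwise the set $I$ of irreflexive states in $S_w$ is linearly ordered by $R$. For reflexive $z\in S_w$, the set $I_z=\{x\in I\mid xRz\}$ is an initial segment of $I$. Redefine the successors of $z$ to be the members of $I\setminus I_z$ and the reflexive $z'\in S_w$ with $I_z\subseteq I_{z'}$. This inserts the reflexive states as clusters at cuts of $I$, so the new frame on $S_w$ is transitive and weakly connected. Only reflexive states have had their successors changed, and they remain reflexive, so no truth value changes.
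\end{proof}

The next proof uses frames familiar from the study of logics of finite depth.

\begin{proposition}\label{prop.continuum}
$\KDF$ has continuum many strongly complete extensions.
\end{proposition}

\begin{proof}
For $k\geq3$, let the pattern $Q_k$ consist of a root, irreflexive states $a_1,\dots,a_k$ and reflexive states $b_1,\dots,b_k$, with $R(a_i)=\{b_j\mid j\neq i\}$. Let $f$ be a $1$-map from $Q_l$ to $Q_k$. It sends reflexive states to reflexive states. Each $a_j$ of $Q_k$ is the value of some $a_i$ of $Q_l$, and then $f$ maps $\{b_{i'}\mid i'\neq i\}$ onto $\{b_{j'}\mid j'\neq j\}$. As this holds for every $j$, each reflexive state of $Q_k$ is the value of exactly one reflexive state of $Q_l$. So $k=l$. Thus $Q_l$ refutes $\gamma^1_{Q_k}$ iff $k=l$, and different sets of these axioms give different extensions of $\KDF$.
\end{proof}

\subsubsection{Arbitrary Axioms}

For arbitrary axioms we need a further rule. Like Gabbay's irreflexivity rule~\cite{Gabbay}, it uses fresh variables to name sets that the language may fail to define.

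\begin{definition}
Let $H$ be a finite set of formulas. Let $\chi_0,\dots,\chi_k$ be pairwise contradictory in propositional logic, and let $\chi$ be their disjunction. Let $p_0,\dots,p_k$ be distinct variables that occur neither in these formulas nor in $\phi$. Let $C$ be the conjunction of the following formulas, where $i,j\leq k$:
\[
\begin{array}{ll}
\text{C1}&(\chi\lra\bigvee_ip_i)\land\bigwedge_{i<j}\neg(p_i\land p_j)\\
\text{C2}&\neg W\neg p_i\\
\text{C3}&\Diamond_Hp_i\to\Diamond_H(p_i\land\chi_i)\\
\text{C4}&\Diamond_H\chi_i\to\Diamond_H(p_i\lor W\neg\chi_i).
\end{array}
\]
The \emph{colouring rule} is the schema
\[\text{RC}\qquad\dfrac{\neg W\neg\chi\qquad C\land\Box_HC\to\phi}{\phi}.\]
We write $\Lambda^*$ for the least logic that contains $\Lambda$ and is closed under RC.
\end{definition}

The first premise says that every $\chi$-state sees a $\chi$-state. The rule then allows us to assume that the $\chi$-states are coloured so that each sees a state of its own colour. C3 and C4 tie the colours to the $\chi_i$, as seen from the $H$-marked states.

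\begin{proposition}\label{prop.soundRC}
If $L$ is a normal modal logic containing $\mathbf{K4}$, then $L\cap\LW$ is a logic closed under RC.
\end{proposition}

\begin{proof}
The axioms of $\KF$ are valid on transitive frames and so belong to $L$, and closure under R1 follows from the monotonicity of $\Box$. Suppose that both premises of RC are in $L$. We may assume that $L$ is consistent, and work in its ordinary canonical model, which is transitive. Put
\[m_i=W\neg\chi_i,\qquad d_i=\chi_i\land\neg m_i\land\Box\neg m_i.\]
Every $d_i$-state sees a $\chi_i$-state, which satisfies $d_i$ by transitivity.

Also, every $\chi$-state $s$ sees a $d_i$-state for some $i$. Indeed, each $m_i$ implies $\chi$, and by Fact~\ref{fact.marked}(2) no infinite path lies in $\bigvee_im_i$. So there is a $\chi$-state $s'\in S_s$ that sees no state satisfying $\bigvee_im_i$. By the first premise $s'$ sees a $\chi$-state, and this state satisfies some $d_i$.

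Now put
\[\sigma_i=d_i\lor\Bigl(\chi\land\bigwedge_j\neg d_j\land\Diamond d_i\land\bigwedge_{j<i}\neg\Diamond d_j\Bigr),\]
and substitute $\sigma_i$ for $p_i$. The $\sigma_i$ partition $\chi$, which gives C1. Every $\sigma_i$-state sees a $d_i$-state, and $d_i$ implies $\sigma_i\land\chi_i$. This gives C2 and, by transitivity, C3. Every $\chi_i$-state satisfies $d_i\lor m_i\lor\Diamond m_i$, which gives C4. So the substitution instance of $C$ is true everywhere, and hence so is that of $\Box_HC$. The substitution leaves $\phi$ unchanged, so the second premise gives $\phi\in L$.
\end{proof}

For the converse we construct a finite countermodel as the image of a definable reduction. By Lemma~\ref{lem.reduction}, its frame then validates the logic, whatever the axioms are.

\begin{lemma}\label{lem.fmp}
Let $\Lambda$ be an almost serial logic closed under RC. If $\phi\notin\Lambda$, then some trim frame validates $\Lambda$ and refutes $\phi$.
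\end{lemma}

\begin{proof}
Let $\AD_n\in\Lambda$. Let $\alpha_1,\dots,\alpha_k$ be the conjunctions of literals that describe the truth assignments to the variables of $\phi$. Put
\[
\begin{array}{l}
H_0=\{\psi\mid W\psi\text{ is a subformula of }\phi\}\cup\{\delta_j\mid j<n\},\qquad\mu=\bigvee_{\psi\in H_0}W\psi,\\[3pt]
\chi_0=\mu\land\neg\delta_n,\qquad\chi_i=\alpha_i\land\neg\mu\quad(1\leq i\leq k),\\[3pt]
H=H_0\cup\{\neg\chi_1,\dots,\neg\chi_k\}.
\end{array}
\]
Since $\delta_n\to\mu$ is a tautology, the disjunction $\chi$ of the $\chi_i$ is equivalent to $\neg\delta_n$. Hence $\neg W\neg\chi\in\Lambda$. Form $C$ with fresh variables. As $\Lambda$ is closed under RC, its canonical model has a state $w$ satisfying $C\land\Box_HC\land\neg\phi$.

Below, `marked' means $H$-marked. Every unmarked state satisfies $\chi_i$ for some $i\geq1$. For $i\geq1$, let $r_i$ be a new state that sees exactly itself and satisfies $\alpha_i$. All subformulas $W\psi$ of $\phi$ are false both at $r_i$ and at the $\chi_i$-states. Therefore
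\begin{equation}\label{eq.agree}
\text{for $i\geq1$, every $\chi_i$-state agrees with $r_i$ on all subformulas of $\phi$.}
\end{equation}

Suppose first that $w$ is unmarked. By~\eqref{eq.agree}, $\phi$ is refuted on a single reflexive state. Send each $\delta_n$-state of the canonical model to its depth, and all other states, including $w$, to one reflexive state. By $\AD_n$, every $\neg\delta_n$-state sees a $\neg\delta_n$-state. So this map is a definable reduction onto the disjoint union of a reflexive state and a possibly empty strict linear order. That frame validates $\Lambda$ and refutes $\phi$.

Now suppose that $w$ is marked. Then $C$ is true throughout $S_w$, and we work in this generated submodel.

\emph{Step 1: $p_0$ is false everywhere.} Otherwise $w$ sees a $p_0$-state, using C2 if $w$ itself satisfies $p_0$. By C3, a marked state that sees a $p_0$-state sees a state satisfying $p_0\land\chi_0$. The latter is marked, as it satisfies $\mu$, and it sees a $p_0$-state by C2. Repeating this gives an infinite path of marked states, contrary to Fact~\ref{fact.marked}(2).

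By C1, each unmarked state therefore satisfies exactly one $p_i$, and $i\geq1$. By C2, every $p_i$-state starts an infinite path of $p_i$-states. So Fact~\ref{fact.marked}(2) also shows that
\begin{equation}\label{eq.unmarked}
\text{every $p_i$-state sees an unmarked $p_i$-state.}
\end{equation}

\emph{Step 2: the reduction.} Define
\[
f(s)=\begin{cases}
r_i&\text{if $s$ is unmarked and }s\vDash p_i,\\
(\alpha_i,f[R(s)])&\text{if $s$ is marked and }s\vDash\alpha_i.
\end{cases}
\]
For marked $s$, this is a recursion on the greatest number of marked terms of a path from $s$. That number is at most $|H|$, so $f$ has a finite image $G$. In $G$, let $r_i$ see exactly itself, and let $(\alpha_i,X)$ see exactly the members of $X$. The pairs are irreflexive. The relation is transitive, because $sRt$ implies $f[R(t)]\subseteq f[R(s)]$. So $G$ is trim, and $f$ is a reduction by its definition and~\eqref{eq.unmarked}.

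To see that $f$ is definable, let $\kappa=\bigvee_{\eta\in H}W\eta$. The fibre of $r_i$ is defined by $\lambda_{r_i}=\neg\kappa\land p_i$. Recursively, the fibre of $g=(\alpha_i,X)$ is defined by
\[\lambda_g=\kappa\land\alpha_i\land\Box_H\bigvee_{h\in X}\lambda_h\land\bigwedge_{h\in X}\Diamond_H\lambda_h.\]
By Lemma~\ref{lem.reduction}, $G\vDash\Lambda$.

\emph{Step 3: $G$ refutes $\phi$.} Make $\alpha_i$ true at $r_i$ and at each $(\alpha_i,X)$. We show by induction that every marked $s$ agrees with $f(s)$ on each subformula of $\phi$. Only the case $W\psi$ needs an argument. It suffices to show that $s$ sees a $\neg\psi$-state iff $f(s)$ does.

Let $sRt$ and $f(t)\nvDash\psi$. If $t$ is marked, then $t\nvDash\psi$ by the induction hypothesis. Otherwise $f(t)=r_i$ and $t\vDash p_i$ for some $i\geq1$. By C3, $s$ sees a $\chi_i$-state, which falsifies $\psi$ by~\eqref{eq.agree}.

Conversely, let $sRt$ and $t\nvDash\psi$. If $t$ is marked, then $f(t)\nvDash\psi$. Otherwise $t\vDash\chi_i$ for some $i\geq1$. By~\eqref{eq.agree}, $\psi$ is false at $r_i$ and at all $\chi_i$-states. By C4, $s$ sees a state $t'$ satisfying $p_i$ or $W\neg\chi_i$. In the first case $f(s)$ sees $r_i$, by~\eqref{eq.unmarked}. In the second case $t'$ is a marked $\chi_i$-state, so $f(t')\nvDash\psi$ by the induction hypothesis.

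Hence $f(w)\nvDash\phi$.
\end{proof}

\begin{theorem}\label{thm.equivalence}
Let $\Lambda$ be an almost serial logic, for example any extension of $\KDF$. The following are equivalent.
\begin{itemize}
\item[(1)] $\Lambda$ has the finite model property.
\item[(2)] $\Lambda$ is complete.
\item[(3)] $\Lambda=L\cap\LW$ for some normal modal logic $L\supseteq\mathbf{K4}$.
\item[(4)] $\Lambda$ is closed under RC.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (1) implies (2). If $\Lambda=\Log(K)$ for a class $K$ of transitive frames, then (3) holds with $L$ the ordinary modal logic of $K$. Prop.~\ref{prop.soundRC} leads from (3) to (4), and Lemma~\ref{lem.fmp} from (4) to (1).
\end{proof}

\begin{theorem}\label{thm.uniform}
Let $\Gamma\subseteq\LW$ be any set that contains some $\AD_n$. Then $(\KF+\Gamma)^*$ is sound and weakly complete with respect to the transitive frames validating $\Gamma$, and also with respect to the finite ones among them. Given such a finite $\Gamma$ and a formula $\phi$, it is decidable whether $\phi$ is valid on all these frames.
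\end{theorem}

\begin{proof}
Let $K$ be the class of transitive frames validating $\Gamma$. By Thm.~\ref{thm.equivalence}, $\Log(K)$ is closed under RC, so it contains $(\KF+\Gamma)^*$. By Lemma~\ref{lem.fmp}, every formula outside $(\KF+\Gamma)^*$ is refuted on a finite member of $K$. For finite $\Gamma$, search simultaneously for a derivation of $\phi$ and for a finite member of $K$ refuting it. Exactly one search succeeds.
\end{proof}

\subsubsection{Complete Serial and Transitive Logics}

Let $\T$ consist, up to isomorphism, of the serial patterns and the frame $\circ$ with a single reflexive state. Put $\gamma_\circ=\bot$. Every serial frame reduces onto $\circ$. For $G,G'\in\T$, write $G\preceq G'$ if some $G'_w$ reduces onto $G$. Since $G$ refutes $\gamma_G$, Lemmas~\ref{lem.reduction} and~\ref{lem.formulas} give
\begin{equation}\label{eq.order}
G\preceq G'\quad\text{iff}\quad G'\nvDash\gamma_G\quad\text{iff}\quad\Log(G')\subseteq\Log(G).
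\end{equation}
If $G\preceq G'$, then $|G|\leq|G'|$, and a bijective reduction between trim frames is an isomorphism. So $\preceq$ is a well-founded partial order.

For a complete $\Lambda\supseteq\KDF$, let $\T(\Lambda)=\{G\in\T\mid G\vDash\Lambda\}$. Let $\Ob(\Lambda)$, the set of \emph{obstructions} of $\Lambda$, consist of the minimal members of $\T\setminus\T(\Lambda)$.

\begin{proposition}\label{prop.downsets}
The map $\Lambda\mapsto\T(\Lambda)$ is an anti-isomorphism from the complete extensions of $\KDF$ onto the downsets of $(\T,\preceq)$, both ordered by inclusion. For each such $\Lambda$,
\[\Lambda=(\KDF+\{\gamma_G\mid G\in\Ob(\Lambda)\})^*,\]
and $\Lambda$ is finitely axiomatizable with RC iff $\Ob(\Lambda)$ is finite.
\end{proposition}

\begin{proof}
By~\eqref{eq.order}, $\T(\Lambda)$ is a downset. By Thm.~\ref{thm.equivalence} and Remark~\ref{rem.trim}, passing to point-generated subframes, $\Lambda=\Log(\T(\Lambda))$. If $D$ is a downset and $G\notin D$, then $\gamma_G\in\Log(D)$. So $\T(\Log(D))=D$, and the first claim follows.

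The two sides of the displayed equation are complete and are validated by the same members of $\T$, by Thm.~\ref{thm.uniform} and~\eqref{eq.order}. So they are equal. Suppose that $\Lambda$ is finitely axiomatizable with RC. Since derivations are finite, the $\gamma_G$ with $G$ in some finite $B\subseteq\Ob(\Lambda)$ already suffice. An obstruction outside $B$ would validate these axioms by minimality, and hence validate $\Lambda$. So $B=\Ob(\Lambda)$.
\end{proof}

The order $\preceq$ turns out to be a known one. For finite rooted posets $P$ and $Q$, write $P\sqsubseteq Q$ if there is a bounded morphism from a subposet $X\subseteq Q$ onto $P$, where $X$ contains every maximal element of $Q$ that lies above a member of $X$. We use the following results of McKay and Zakharyaschev; see~\cite{Zakh} and~\cite[Chs.~9 and~11]{CZ}.

\begin{fact}\label{fact.csf}
For each finite rooted poset $P$ there is an intuitionistic formula $\beta(P)$ such that a finite rooted poset $Q$ refutes $\beta(P)$ iff $P\sqsubseteq Q$. A superintuitionistic logic is axiomatizable by formulas $\beta(P)$ iff it is axiomatizable by disjunction-free formulas. These logics, called the \emph{cofinal subframe logics}, all have the finite model property.
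\end{fact}

\begin{theorem}\label{thm.lattice}
Ordered by inclusion, the complete extensions of $\KDF$ form a lattice isomorphic to the lattice of superintuitionistic cofinal subframe logics. Such an extension is finitely axiomatizable with RC iff its image is finitely axiomatizable.
\end{theorem}

\begin{proof}
Let $\overline G$ be the reflexive closure of $G\in\T$. This gives a bijection between $\T$ and the finite rooted posets, under which the reflexive states of $G$ are the maximal elements of $\overline G$. We claim that $G\preceq G'$ iff $\overline G\sqsubseteq\overline{G'}$.

Let $f$ reduce $G'_w$ onto $G$. Let $X$ consist of the states of $G'_w$ that are reflexive or have irreflexive values. Reflexive states have reflexive values. A state with a reflexive value starts an infinite path in its fibre, so by finiteness it sees a reflexive state in that fibre. Hence $f[X]=G$, and $f[X\cap R(s)]=R(f(s))$ for all $s\in X$. So the restriction of $f$ to $X$ shows that $\overline G\sqsubseteq\overline{G'}$.

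Conversely, let $h:X\to\overline G$ show that $\overline G\sqsubseteq\overline{G'}$. Let $X'$ consist of the elements of $X$ that are maximal in their fibres. If $s\in X'$ and $h(s)$ is maximal, then $s$ is maximal in $\overline{G'}$, by the condition on $X$. Choose $w\in X'$ with $h(w)$ the root of $\overline G$. For $s\geq w$, put $f(s)=h(s)$ if $s\in X'$. Otherwise put $f(s)=h(m)$ for some maximal element $m\geq s$ of $\overline{G'}$; here $m\in X'$ and $h(m)$ is maximal.

If $f(s)$ is reflexive, then $s$ sees a reflexive state with the same value. If $f(s)$ is irreflexive, then $s\in X'$ and $s$ is irreflexive. For $t>s$, the value $f(t)$ is $h(t')$ for some $t'>s$ in $X$, so $f(t)>f(s)$. Each $g>f(s)$ is $h(t)$ for some $t>s$ in $X$, and we may take $t\in X'$. Thus $f[R(s)]=R(f(s))$. So $f$ reduces $G'_w$ onto $G$, and the claim is proved.

By Fact~\ref{fact.csf}, taking finite rooted frames is an anti-isomorphism from the cofinal subframe logics onto the $\sqsubseteq$-downsets. Together with the claim and Prop.~\ref{prop.downsets}, this gives the isomorphism. The image of $\Lambda$ is axiomatized by the $\beta(\overline G)$ with $G\in\Ob(\Lambda)$. None of these follows from the others, since $\Ob(\Lambda)$ is an antichain. So the image is finitely axiomatizable iff $\Ob(\Lambda)$ is finite.
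\end{proof}

\subsubsection{Strongly Complete Serial and Transitive Logics}

We now show that, above $\KDF$, Thm.~\ref{thm.strong} covers every consistent strongly complete logic.

\begin{theorem}\label{thm.classification}
For a consistent logic $\Lambda\supseteq\KDF$, the following are equivalent.
\begin{itemize}
\item[(1)] $\Lambda$ is strongly complete.
\item[(2)] $\Lambda=\KDF+\Gamma$ for a set $\Gamma$ of pattern axioms.
\item[(3)] $\Lambda$ is the logic of an elementary class of frames.
\item[(4)] The canonical frame of $\Lambda$ validates $\Lambda$.
\end{itemize}
If these hold, then $\Gamma$ can be taken to consist of one axiom for each obstruction, and $\Lambda$ is finitely axiomatizable without RC iff $\Ob(\Lambda)$ is finite.
\end{theorem}

\begin{proof}
By Thm.~\ref{thm.strong} and its proof, (2) implies (3) and (4). Each of these implies (1), by first-order compactness and by Lemma~\ref{lem.canonical}, respectively.

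Assume (1). As $\Lambda$ is consistent, $\circ\in\T(\Lambda)$, so every obstruction is a serial pattern. Fix $G\in\Ob(\Lambda)$. We claim that $\gamma^N_G\in\Lambda$ for some $N$. Suppose not. Take new variables $q_{r,j}$ for reflexive $r\in G$ and $j\in\mathbb N$. Let $\Theta$ be the set of formulas $[G]\theta$, where $\theta$ is $\Delta^0_G$ or one of
\[
\begin{array}{ll}
p_g\to\Diamond_{\pi_g}q_{r,0}&\text{($g$ irreflexive, $r\in R(g)$ reflexive)},\\
q_{r,j}\to p_r\land q_{r,j+1}\land\neg W\neg q_{r,j+1}&\text{($r$ reflexive, $j\in\mathbb N$)}.
\end{array}
\]
A finite subset of $\Theta$ uses the second line only for $j<N$, for some $N$. Substitute $p_r^{[N+1-j]}$ for $q_{r,j}$ when $j\leq N$. The resulting formulas are true at any canonical state where $\gamma^{N+1}_G$ is false, and there is such a state. So $\Theta$ is consistent.

By (1), $\Theta$ is satisfied at a state $w$ of a model on a frame $\F\vDash\Lambda$. This frame is serial. The variables $p_g$ define a $0$-map $f:S_w\to G$. Call a state of $S_w$ \emph{stable} if it starts an infinite path within its fibre. By (M1), stable states have reflexive values. Each $q_{r,j}$-state in $S_w$ has value $r$ and sees a $q_{r,j+1}$-state, so it is stable. Hence, if $f(s)$ is irreflexive, then $s$ sees a stable state of value $r$ for every reflexive $r\in R(f(s))$.

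Every state of $S_w$ sees a stable state, since it starts an infinite path, on which some value occurs infinitely often. Modify $f$ by giving each unstable state with a reflexive value the value of some stable state that it sees. By transitivity, (M1) still holds. Stable states and states with irreflexive values keep their values, so $f[R(s)]=R(f(s))$ whenever $f(s)$ is irreflexive. Every state with a reflexive value now sees a state with the same value. Thus $\F_w$ reduces onto $G$, and $G\vDash\Lambda$. This contradiction proves the claim.

Choose $\gamma^{N_G}_G\in\Lambda$ for each $G\in\Ob(\Lambda)$, and let $\Lambda'\subseteq\Lambda$ be the extension of $\KDF$ by these axioms. It is complete by Thm.~\ref{thm.strong}. If $G'\in\T\setminus\T(\Lambda)$, then $G\preceq G'$ for some obstruction $G$. By Lemma~\ref{lem.formulas}, $G'$ then refutes $\gamma^N_G$ for every $N$. So $\T(\Lambda')\subseteq\T(\Lambda)$, and $\Lambda'=\Lambda$ by Prop.~\ref{prop.downsets}. This proves (2), with one axiom for each obstruction. Finally, a finite axiomatization of $\Lambda$ without RC is also one with RC, so it forces $\Ob(\Lambda)$ to be finite.
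\end{proof}

\subsection{Incompleteness and Non-finite Axiomatizability}\label{sec.limits}

We show that neither RC nor almost seriality can be omitted. For RC we use the standard method of general frames built from finite and cofinite sets. Suppose that a frame $\F$ is equipped with a Boolean algebra of \emph{admissible} sets that is closed under the operation
\[W(X)=\{s\notin X\mid R(s)\subseteq X\}.\]
Then the formulas true everywhere under all admissible valuations form a logic containing $\Log(\F)$. Note that no member of $W(X)$ sees a member of $W(X)$.

\begin{proposition}\label{prop.incomplete}
The logic $\KDF+\mathrm{AI}$ is incomplete, where AI is
\[\Box_q(\neg Wp\land\neg W\neg p)\to\Box_qp\lor\Box_q\neg p.\]
\end{proposition}

\begin{proof}
Let $\phi=\Box_q\neg Wp\lor\Box_q\neg W\neg p$. Suppose that $\phi$ is false at a state $w$ of a serial model. Then $w\vDash Wq$, and $w$ sees states $x\vDash Wp$ and $y\vDash W\neg p$. Let $P$ be the truth set of $\Diamond\Box p$. By seriality and transitivity, $x\in P$ and $y\notin P$; each state in $P$ sees a state in $P$; and each state outside $P$ sees a state outside $P$. So AI is false at $w$ once $p$ is interpreted by $P$. Thus every frame of $\KDF+\mathrm{AI}$ validates $\phi$.

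Now take states $w,b_0,b_1,a_0,a_1,\dots$, where $w$ sees exactly the other states, and
\[R(b_0)=R(b_1)=\{b_0\},\qquad R(a_0)=\{a_0\},\qquad R(a_i)=\{a_j\mid j<i\}\quad(i>0).\]
This frame is serial and transitive. Let the admissible sets be the finite sets omitting $b_0$ and their complements. Each $W(X)$ is finite and omits $b_0$, so it is admissible.

Take an admissible valuation, and suppose that $Wq$ and the antecedent of AI hold at $s$. By induction on $j$, every $a_j\in R(s)$ agrees with $a_0$ on $p$, since the first exception would satisfy $Wp$ or $W\neg p$. If $s=w$, then $b_0$ agrees with the $a_j$ by admissibility, and $b_1$ agrees with $b_0$ because it satisfies neither $Wp$ nor $W\neg p$. In every case $p$ is constant on $R(s)$. So AI is true everywhere. However, $\phi$ is false at $w$ under the admissible valuation that makes $q$ false exactly at $w$ and $p$ true exactly at $a_0,b_1$. Indeed, then $a_1\vDash Wp$ and $b_1\vDash W\neg p$. Hence $\phi\notin\KDF+\mathrm{AI}$.
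\end{proof}

One might hope to repair such incompleteness by finitely many further axioms. This is not always possible. Put
\[\rf(q,\psi)=\Diamond_q\psi\land\neg\Diamond_qW\neg\psi,\qquad
\br(q,u,v)=\Diamond_q(Wu\land v)\land\Diamond_q(Wu\land\neg v),\]
and consider the axioms
\[
\begin{array}{ll}
\text{AX1}&\neg\Diamond_{q_0}\bigl(\rf(q,p_1)\land\rf(q,p_2\land\neg p_1)\land\rf(q,p_3\land\neg p_1\land\neg p_2)\bigr)\\[2pt]
\text{AX2}&\neg\bigl(\Diamond_{q_0}(\br(q,u,v)\land\Box_qp)\land\Diamond_{q_0}(\br(q',u',v')\land\Box_{q'}\neg p)\bigr).
\end{array}
\]

\begin{theorem}\label{thm.nfa}
Let $\Lambda=(\KDF+\mathrm{AX1}+\mathrm{AX2})^*$. There is no $k$ such that $\Lambda=\KDF+\Gamma$ for a set $\Gamma$ of formulas with at most $k$ variables each. Moreover, $\Lambda$ is complete but not strongly complete.
\end{theorem}

\begin{proof}
In a frame $G\in\T$, call a state \emph{inner} if it is irreflexive and is not the root. Call it \emph{branching} if it sees two distinct irreflexive states, neither of which sees the other. A state satisfying $\br(q,u,v)$ is branching. A state satisfying $\rf(q,\psi)$ sees an infinite path of $\psi$-states, and hence a reflexive $\psi$-state. It follows that $G$ validates AX1 and AX2 if
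\begin{itemize}
\item[(i)] each inner state sees at most two reflexive states, and
\item[(ii)] any two inner branching states see a common reflexive state.
\end{itemize}
The converse also holds. If (i) fails at $x$, or (ii) fails at $x,x'$, make $q_0,q,q'$ false exactly at the root, $x$, $x'$, respectively. For (i), interpret the $p_i$ by three reflexive singletons in $R(x)$. For (ii), $R(x)$ and $R(x')$ are disjoint by seriality and finiteness. Interpret $p$ by $R(x)$, make $u$ false exactly at two states showing that $x$ is branching, make $v$ true at exactly one of them, and treat $u',v'$ likewise. So $\T(\Lambda)$ consists of the frames satisfying (i) and (ii).

Given $k$, let $m=2^k+2$. Take $2m$ new variables, and let $\tau_1,\dots,\tau_m,\rho_1,\dots,\rho_m$ be the formulas saying that a specified one of them is true and the rest are false. Put
\[\phi_m=\neg\bigwedge_{j=1}^m\Diamond_{q_0}\Bigl(\br(q,u,v)\land\rf(q,\tau_j)\land\Box_q\bigl(\tau_j\lor\bigvee_{i\neq j}\rho_i\bigr)\Bigr).\]

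\emph{Step 1: $\phi_m\in\Lambda$.} Otherwise $\phi_m$ is refuted on a member of $\T(\Lambda)$. Let $x_1,\dots,x_m$ witness the diamonds. They are inner and branching, and $x_j$ sees a reflexive $\tau_j$-state. For $l\neq j$, a common reflexive successor of $x_j$ and $x_l$ must satisfy some $\rho_i$. By (i), each $x_j$ sees at most one reflexive state satisfying $\bigvee_i\rho_i$. By (ii), all the $x_j$ therefore see one and the same such state, say a $\rho_i$-state. But $x_i$ sees no $\rho_i$-state.

\emph{Step 2: a general frame refuting $\phi_m$.} Take states $w$, $x_j$, $t_j$ and $a_{j,i,l}$, for $1\leq i,j\leq m$ with $i\neq j$ and $l\in\mathbb N$. Let $w$ see exactly the other states, and let
\[
\begin{array}{l}
R(t_j)=\{t_j\},\qquad R(a_{j,i,l})=\{t_j\}\cup\{a_{j,i,l'}\mid l'<l\},\\[2pt]
R(x_j)=\{t_j\}\cup\{a_{j,i,l}\mid i\neq j,\ l\in\mathbb N\}.
\end{array}
\]
This frame is serial and transitive. Put $A_i=\{a_{j,i,l}\mid j\neq i,\ l\in\mathbb N\}$. Call $X$ admissible if, for each $i$, the set $X\cap A_i$ is finite or cofinite in $A_i$. Every $W(X)$ is finite, and so admissible.

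Choose an admissible valuation that makes $\tau_j$ true exactly at $t_j$ and $\rho_i$ true exactly on $A_i$. Make $q_0$ false exactly at $w$, $q$ false exactly at the $x_j$, and $u$ true exactly at the $t_j$. For each $j$, make $v$ true at exactly one of the states $a_{j,i,0}$, and let it be false elsewhere. All $a_{j,i,0}$ satisfy $Wu$, and $m\geq3$. So $x_j$ witnesses the $j$th diamond, and $\phi_m$ is false at $w$.

\emph{Step 3: every $\theta\in\Lambda$ with at most $k$ variables is true under all admissible valuations.} Suppose that some admissible valuation falsifies $\theta$ somewhere. For each $i$, all but finitely many states of $A_i$ have the same assignment $\alpha_i$ to the variables of $\theta$ and falsify all its subformulas $W\psi$. Choose $N$ such that this holds at every $a_{j,i,l}$ with $l\geq N$. As $m>2^k$, there are $i_1\neq i_2$ with $\alpha_{i_1}=\alpha_{i_2}$.

Delete all $a_{j,i,l}$ with $l>N$. Add a state $c$ with assignment $\alpha_{i_1}$ that sees exactly itself and is seen by $w$ and all the $x_j$. The resulting frame satisfies (i) and (ii), since its inner branching states are the $x_j$, and the reflexive successors of $x_j$ are $t_j$ and $c$.

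The truth values of the subformulas of $\theta$ at the retained states do not change, by induction. Indeed, only $w$ and the $x_j$ have had their successors changed. On these subformulas, a deleted state $a_{j,i,l}$ agreed with the retained state $a_{j,i,N}$. The new state $c$ agrees with $a_{j,i,N}$ for $i\in\{i_1,i_2\}\setminus\{j\}$, and such an $i$ exists for every $j$. This also shows that $\theta$ is false at some retained state. So $\theta$ is refuted on a member of $\T(\Lambda)$, a contradiction.

By Steps 2 and 3, $\phi_m$ is not derivable over $\KDF$ from the members of $\Lambda$ with at most $k$ variables. With Step 1, this proves the first claim. Finally, $\Lambda$ is complete by Thm.~\ref{thm.uniform}, it is valid on $\circ$, and $\Ob(\Lambda)$ is finite by Prop.~\ref{prop.downsets}. If $\Lambda$ were strongly complete, Thm.~\ref{thm.classification} would give a finite axiomatization without RC.
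\end{proof}

\begin{proposition}\label{prop.nofmp}
Some complete extension of $\KF$ lacks the finite model property.
\end{proposition}

\begin{proof}
Let $\F$ have states $w,b,a_0,a_1,\dots$, where $w$ sees exactly the other states, $R(b)=\emptyset$, and $R(a_i)=\{a_j\mid j<i\}$. The formula
\[\phi=\neg\bigl(\Diamond_q(W\bot\land p)\land\Diamond_q(W\bot\land\neg p)\bigr)\]
can be falsified at $w$, and at no other state of $\F$. If $\Log(\F)$ had the finite model property, some pattern $G$ would validate it and refute $\phi$. Since $G$ refutes $\gamma_G$, so does $\F$. Hence there is a reduction $f$ of some $\F_s$ onto $G$. By Lemma~\ref{lem.reduction}, $\F_s$ refutes $\phi$, so $s=w$. As $\F$ has no infinite path, no value of $f$ is reflexive. But $f(a_i)Rf(a_j)$ whenever $i>j$. So the $f(a_i)$ are pairwise distinct, although $G$ is finite.
\end{proof}

\section{Radical Ignorance}\label{sec.ri}

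The language $\mathcal L(I_R)$ has the single modality $I_R$, where $I_R\phi$ has the truth condition of $W\phi\lor W\neg\phi$. Its logic over all frames, transitive or not, is axiomatized in~\cite[Sec.~3.1]{Fan}. The system, $\mathbf{K^{RI}}$, consists of A0, modus ponens, and
\[
\begin{array}{ll}
\text{RI-Equ}&I_R\phi\lra I_R\neg\phi\\
\text{RI-Con}&I_R\phi\land\neg\phi\land I_R\psi\land\neg\psi\to I_R(\phi\land\psi)\\
\text{RI-R}&\text{from }\phi\to\psi\text{ infer }I_R\phi\land\neg\phi\to I_R\psi\lor\psi.
\end{array}
\]
Following that paper, define truth-preserving translations that fix variables, commute with the Boolean connectives, and satisfy
\[(W\phi)^I=I_R\phi^I\land\neg\phi^I,\qquad(I_R\phi)^W=W\phi^W\lor W\neg\phi^W.\]
An \emph{RI-logic} is a set of formulas that contains $\mathbf{K^{RI}}$ and the translation of A4, and is closed under uniform substitution, modus ponens and RI-R.

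\begin{theorem}
The map $\Lambda\mapsto\{\phi\mid\phi^W\in\Lambda\}$ is an isomorphism from the lattice of logics onto the lattice of RI-logics. Its inverse is $\Theta\mapsto\{\phi\mid\phi^I\in\Theta\}$, and corresponding logics have the same frames. Consequently, the results of Secs.~\ref{sec.axiomatizations} and~\ref{sec.limits} hold for RI-logics under the corresponding hypotheses, with all axioms and the rule RC translated.
\end{theorem}

\begin{proof}
The translations commute with substitution. Every logic and every RI-logic contains the formulas of its language that are valid on all frames, by the completeness theorems of~\cite{Fan}. These include the translations of the minimal axioms, and the equivalences $\phi\lra(\phi^I)^W$ and $\psi\lra(\psi^W)^I$. The translation of an instance of R1 follows from RI-R by propositional logic. The translation of an instance of RI-R follows from R1, because $(I_R\phi\land\neg\phi)^W\lra W\phi^W$ is valid. So both maps are well defined, monotone and mutually inverse. The remaining claims follow because the translations preserve truth, consistency and the variables of a formula.
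\end{proof}

In particular, this classifies the complete and the strongly complete extensions of the system $\mathbf{KD4^{RI}}$ of~\cite{Fan}, which is the image of $\KDF$.

\section{Conclusion and Discussions}\label{sec.conclusion}

We extended the strong completeness of $\KF$ and $\KDF$ to all their extensions by pattern axioms, and showed that $\KDF$ has no other consistent strongly complete extensions. For almost serial logics, completeness coincides with the finite model property and with closure under the colouring rule. In the serial case, the complete logics correspond exactly to the superintuitionistic cofinal subframe logics. The reason is visible in the definition of a reduction: once a state is identified with a reflexive state that it sees, the operator $W$ gives no information about its other successors.

Several questions remain. By Prop.~\ref{prop.almost}, the logics not covered by Thm.~\ref{thm.equivalence} are those valid on all finite strict linear orders. We have not classified the complete ones among them, and Prop.~\ref{prop.nofmp} shows that finite frames will not suffice for this. The converse of Thm.~\ref{thm.strong} was proved only above $\KDF$, and extending it to almost serial logics would require axioms that also describe the states of bounded depth. Finally, Thm.~\ref{thm.uniform} gives decidability for finite axiomatizations with RC. We do not know whether $\KDF+\phi$, without this rule, is decidable for every $\phi$, or whether its completeness can be decided from $\phi$.

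\end{document}
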